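\documentclass[envcountsect,11pt]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\SetAlgorithmName{Mechanism}{mechanism}{List of Mechanisms}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\APX}{\mathsf{APX}}
\newcommand{\PR}{\mathsf{PR}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lev}{\mathrm{lev}}

\begin{document}

\title{Budget Feasible Mechanisms for XOS Valuations\\ from Any Approximation Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Leonardi, Monaco, Sankowski and Zhang showed that, for additive weights under matroid intersection constraints, any approximation algorithm can be used as a black box in a truthful budget feasible mechanism. We study such reductions for general XOS valuations, where the known constant-factor mechanisms need exact optimization. There are $n$ sellers and a monotone valuation. The mechanism has value queries and an arbitrary $\alpha$-approximation algorithm for maximizing the valuation under a budget. Posted prices give ratio $O(\alpha\log n/\log\log n)$ in this model. We give a randomized polynomial-time mechanism with ratio $O(\alpha\sqrt{\log n})$. If the costs are drawn independently from known distributions, we obtain ratio $O(\alpha\log^* n)$ for all monotone subadditive valuations, and $O(\alpha)$ if in addition no cost exceeds a $1/(2\log n)$ fraction of the budget. These mechanisms are universally truthful and never exceed the budget.

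The mechanisms are bossy: a winner can change who else wins. We prove that this is necessary. With a $3$-approximation algorithm for an XOS valuation, every non-bossy universally truthful mechanism that makes at most $\exp(n^{1/5})$ queries has ratio $\Omega(\log n/\log\log n)$, even for small i.i.d.\ costs. This bound is tight, and it applies to all randomized clock auctions with that many queries.
\end{abstract}

\section{Introduction}
In a procurement auction a buyer hires sellers whose costs are private. A \emph{budget feasible mechanism}~\cite{singer} must make truthful bidding a dominant strategy and keep the total payment within the buyer's budget. Its value is compared with the best value that the buyer could afford if the costs were public. Usually this benchmark is NP-hard to compute, and the buyer only has an approximation algorithm for it. Such an algorithm need not be monotone, and it gives no control over payments. Can it nevertheless be turned into a mechanism?

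Leonardi, Monaco, Sankowski and Zhang~\cite{lmsz} answered this question for additive weights on an intersection of matroids. They turn any $\alpha$-approximation algorithm into a mechanism with ratio $3\alpha+1$. Their mechanism offers every seller a price proportional to its public weight. The same paper considers XOS valuations, but there it relies on the mechanism of Bei et al.~\cite{bcgl}, whose truthfulness rests on an \emph{exact} solution of a demand problem. The difficulty is that a seller of an XOS valuation has no fixed weight. It may deserve a high price in one solution and a low price in another, and the bids determine which solution is relevant. Guessing the right price for each seller loses an almost logarithmic factor.

\medskip\noindent{\bf Our Results.}
We consider monotone valuations, accessed through value queries and through an $\alpha$-approximation algorithm $\APX$ for the budgeted problem with public costs. All our mechanisms are randomized. For every outcome of their coins and every bid vector they are truthful, individually rational and budget feasible. They run in polynomial time, counting each query as one step.

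\begin{itemize}
\item For XOS valuations and arbitrary costs we obtain ratio $O(\alpha\sqrt{\log n})$ (Theorem~\ref{thm:xos}). The best earlier guarantee that we know in this model is $O(\alpha\log n/\log\log n)$, by posted prices in the style of~\cite{dps,bcgl}.
\item For subadditive valuations and independent costs with known distributions we obtain ratio $O(\alpha\log^* n)$ in expectation over the costs. The ratio is $O(\alpha)$ if no cost exceeds a $1/(2\log n)$ fraction of the budget (Theorem~\ref{thm:bayes}).
\item Call a mechanism \emph{non-bossy} if a winner cannot change the set of winners while remaining in it. Clock auctions, posted-price mechanisms and the matroid mechanisms of~\cite{lmsz} are non-bossy. For XOS valuations and $\alpha=3$, non-bossy universally truthful mechanisms with at most $\exp(n^{1/5})$ queries have ratio $\Omega(\log n/\log\log n)$ (Theorem~\ref{thm:lower}). This is tight.
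\end{itemize}
The lower bound uses small i.i.d.\ costs, for which the second result gives a constant. So in one and the same setting, efficient truthful mechanisms lose a constant factor, while efficient non-bossy ones lose $\Theta(\log n/\log\log n)$.

Both positive results come from a conversion given in Section~\ref{sec:closure}. We do not try to make the algorithm monotone. Instead we offer each seller the highest bid at which the algorithm would select it. The buyer then also pays sellers that the algorithm did not select, but would have selected had they overbid. We show that the resulting loss is governed by one quantity, the \emph{load} of the algorithm. Sections~\ref{sec:xos} and~\ref{sec:bayes} show how to control the load. We do not determine whether ratio $O(\alpha)$ is possible for arbitrary costs.

\medskip\noindent{\bf Related Work.}
Singer~\cite{singer} introduced budget feasible mechanisms. He also showed that for XOS valuations, polynomially many value queries lose a factor polynomial in $n$. This is why our black box solves the budgeted problem, whereas an unbudgeted one suffices in~\cite{lmsz}. Amanatidis, Birmpas and Markakis~\cite{abm} gave black-box ratios $2\alpha+2$ (deterministic) and $2\alpha+1$ (randomized) for additive weights on any independence system. For submodular valuations, constant ratios are possible with value queries~\cite{singer,bggst}, and ratio $O(p)$ is possible under a $p$-system constraint~\cite{aks}. These mechanisms are built on specific greedy algorithms. With exact demand queries, the ratio is constant for XOS valuations~\cite{bcgl,nps24}, and ratios $O(\log n/\log\log n)$~\cite{bcgl,bggst} and $O(\log\log n)$~\cite{nps25} have been obtained in polynomial time for subadditive valuations. Guarantees in that model do not carry over to ours. Exact demand queries are NP-hard already for the intersection of three matroids. The constant-factor Bayesian mechanism of~\cite{bcgl} also relies on exact optimization. De Keijzer et al.~\cite{kstv} use an arbitrary approximation algorithm, but replace truthfulness by non-obvious manipulability.

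For welfare maximization, Hartline and Lucier~\cite{hl} gave a black-box reduction to Bayesian incentive compatibility by pooling types, and Chawla, Immorlica and Lucier~\cite{cil} ruled out a general reduction to dominant strategies. We use a simple form of pooling in Section~\ref{sec:bayes}. The masks of Section~\ref{sec:xos} are related to the bid resampling of Babaioff, Kleinberg and Slivkins~\cite{bks}, who assume a monotone algorithm. Non-bossiness goes back to~\cite{ss}; see~\cite{psz} for a recent study. The weak form used here is the composability property of~\cite{ah}. For clock auctions see~\cite{ms,bggst}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Valuations.}
The set of sellers is $E=\{1,\dots,n\}$ with $n\ge256$, and $\log$ denotes the binary logarithm. The valuation $v:2^E\to\mathbb R_{\ge0}$ is monotone, with $v(\emptyset)=0$. It is \emph{subadditive} if $v(S\cup T)\le v(S)+v(T)$ for all $S,T$. It is \emph{XOS} if it is a maximum of nonnegative additive functions. In that case each set $S$ has a \emph{supporting} additive function $a$, with $a(S)=v(S)$ and $a\le v$. XOS valuations are subadditive, include the monotone submodular ones, and are closed under sums and maxima. If $v$ is subadditive and $Q$ contains each seller independently with probability $1/k$, for an integer $k$, then
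\begin{equation}\label{eq:sample}
\Ex\,v(S\cap Q)\ge v(S)/k,
\end{equation}
because $Q$ is one class of a uniformly random $k$-colouring.

\paragraph{The black box.}
We scale the budget to $1$. For prices $p\in[0,\infty]^E$, a set $S$ is \emph{affordable} if $p(S)=\sum_{i\in S}p_i\le1$. Let $\OPT(p)$ be the largest value of an affordable set. An \emph{$\alpha$-approximation algorithm} is any function $\APX$ that maps each $p$ to an affordable set with $v(\APX(p))\ge\OPT(p)/\alpha$. A \emph{black-box mechanism} accesses $v$ only by \emph{queries}, that is, by evaluating $v$ or $\APX$.

\paragraph{Mechanisms.}
Seller $i$ has a private cost $c_i\ge0$ and bids $d_i$. A deterministic mechanism chooses a set $W(d)$ of winners and pays them. It is \emph{truthful} if bidding $c_i$ always maximizes the seller's payment minus its incurred cost. It is \emph{individually rational} if each winner receives at least its bid, and \emph{budget feasible} if the payments sum to at most $1$. In a truthful mechanism a winner still wins after lowering its bid~\cite{myerson}. The mechanism is \emph{non-bossy} if
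\[
i\in W(d)\cap W(d_i',d_{-i})\quad\Longrightarrow\quad W(d)=W(d_i',d_{-i}).
\]
A randomized mechanism is \emph{valid} if it is a distribution over deterministic mechanisms that are truthful, individually rational and budget feasible. It is non-bossy if all of these are non-bossy. It has \emph{ratio} $\rho$ if $\Ex\,v(W(c))\ge\OPT(c)/\rho$ for all $c$.

The mechanism \textsc{Single} buys a seller of largest value $v(\{i\})$ among those with $d_i\le1$, breaking ties by index, and pays $1$. It is valid and non-bossy. We write $Y$ for its value on $c$, with $Y=0$ if there is no such seller.

\paragraph{Scales.}
A \emph{scale} is a power of two $L\ge16$. Its \emph{grid} is
\[
Z=\{2^{-k}/L:\ 0\le k<L\}.
\]
A \emph{profile} is a vector in $(Z\cup\{\infty\})^E$. The profile $t$ of a bid vector $d$ is given by $t_i=\min\{z\in Z:z\ge d_i\}$, with $t_i=\infty$ if $d_i>1/L$. For $z\in Z$ we have $t_i\le z$ if and only if $d_i\le z$.

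Let $L_0$ be the least scale with $L_0\ge\log n$, so that $L_0\le2\log n$. As long as $L_r>16$, let $L_{r+1}$ be the least scale with $L_{r+1}\ge\log L_r$. This defines $O(\log^*n)$ scales, the last of which is $16$. Since $L_{r+1}\le L_r/2$, we have $\sum_r\sqrt{L_r}=O(\sqrt{\log n})$.

\begin{lemma}\label{lem:scales}
Let $v$ be subadditive and let $t^r$ be the profile of $c$ at scale $L_r$. Then $\OPT(c)\le16Y+4\sum_r\OPT(t^r)$. If all costs are at most $1/(2\log n)$, then $\OPT(c)\le4\,\OPT(t^0)$.
\end{lemma}
\begin{proof}
Take an optimal set. Fewer than $16$ of its sellers cost more than $1/16$, and together they have value at most $16Y$. Let $O_0$ consist of its sellers of cost at most $1/L_0$. For $r\ge1$ let $O_r$ consist of those with cost in $(1/L_{r-1},1/L_r]$. The smallest grid point of scale $L_r$ is at most $2^{-L_r}$. This is at most $1/n$ for $r=0$ and at most $1/L_{r-1}$ for $r\ge1$. Hence $t^r_i\le2c_i+1/n$ on $O_r$, and $t^r(O_r)\le3$. As each of these prices is at most $1/16$, greedy packing splits $O_r$ into at most four sets that are affordable under $t^r$. Subadditivity gives both claims.
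\qed
\end{proof}

\section{Mechanisms for Selection Rules}\label{sec:closure}
Fix a scale $L$. A \emph{selection rule} maps a profile $t$ and a random seed $\omega$, which is a polynomially long string of fair bits, to a set $R(t,\omega)$ that is affordable under $t$. We require that the seed specifies a set $D=D(\omega)$ of \emph{deleted} sellers, containing each seller independently with probability $1/2$. The set $R(t,\omega)$ must be disjoint from $D$ and must not depend on $t_i$ for $i\in D$. No monotonicity is assumed. Put
\[
\ell_i(t,\omega)=\sum_{z\in Z,\ z\ge t_i}z\cdot\one\big[i\in R((z,t_{-i}),\omega)\big],
\qquad
\Lambda(t)=\Ex_\omega\sum_{i\in E}\ell_i(t,\omega).
\]
We call $\Lambda(t)$ the \emph{load} at $t$. Note that $\ell_i\le2/L\le1$.

Suppose that we offer each seller the highest report at which it would be selected. This is truthful, every selected seller accepts, and the expected payment is at most $\Lambda(t)$. It remains to respect the budget on every profile and for every seed. We cannot simply cancel the auction when it is too expensive, since a seller's own bid affects the offers made to the others. We can only withdraw the offer to $i$ if the budget would be exceeded for \emph{some} report of $i$. So the total payment has to be small with high probability on the neighbours of $t$, where we have no bound on the load.

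We use two devices for this. The first is an admission test, based on
\[
G_i(t)=\Ex_\omega\Big[\one[i\in D]\sum_{j\in E}\ell_j(t,\omega)\Big].
\]
For each $\omega$ the expression in brackets does not depend on $t_i$. The test admits everyone when the load is small, and it bounds the load of the admitted sellers on every profile. The second device is to use a separate seed for each profile, which makes the total payment a sum of independent terms.

\begin{algorithm}[h]
\KwIn{a selection rule $R$, a power of two $M$ with $1\le M\le2^L$, bids with profile $t$}
Draw $N=4n^3L$ independent sample seeds. For any profile $s$, let $\widehat G_i(s)$ be the empirical version of $G_i(s)$ on these seeds. Call $i$ \emph{admitted} at $s$ if $\widehat G_i(s)\le M+1$\;
Draw a function $h$ that assigns an independent seed to each profile\;
Draw a set $Q$ that contains each seller independently with probability $\gamma=1/(2^{10}M)$\;
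For any profile $s$, if $i\in Q$ is admitted at $s$, let $\pi_i(s)$ be the largest $z\in Z$ with $i\in R((z,s_{-i}),h(z,s_{-i}))$. In all other cases, or if there is no such $z$, let $\pi_i(s)=0$\;
For any profile $s$, let $P(s)=\sum_{i:\,s_i\le\pi_i(s)}\pi_i(s)$\;
Call $i$ \emph{safe} if $P(z,t_{-i})\le1$ for all $z\in Z$\;
Buy from every safe seller $i$ with $t_i\le\pi_i(t)$, and pay it $\pi_i(t)$\;
\caption{$\textsc{Offers}(R,M)$}\label{mech:offers}
\end{algorithm}

\begin{theorem}\label{thm:offers}
Mechanism~\ref{mech:offers} is valid and evaluates $R$ at most $\mathrm{poly}(n,L)$ times. If $v$ is monotone and subadditive and $\Lambda(t)\le M$, then its expected value is at least $\Ex_\omega v(R(t,\omega))/(2^{11}M)$.
\end{theorem}

\subsection{Approximation}
We first show that the admission test bounds the load.

\begin{lemma}\label{lem:admit}
Let $s$ be any profile, and let $X$ be a set of sellers with $G_i(s)\le M'$ for all $i\in X$, where $M'\ge0$. Then $\Ex_\omega\sum_{i\in X}\ell_i(s,\omega)\le4M'+4$.
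\end{lemma}
\begin{proof}
We may assume $X\ne\emptyset$. Write $\ell_X=\sum_{i\in X}\ell_i(s,\omega)\le|X|$. Summing the hypothesis over $X$ gives $\Ex[\ell_X\cdot|X\cap D|]\le M'|X|$. So the event $|X\cap D|\ge|X|/4$ contributes at most $4M'$ to $\Ex\,\ell_X$. By Chebyshev's inequality the complementary event has probability at most $4/|X|$, so it contributes at most $4$.
\qed
\end{proof}

\begin{lemma}\label{lem:win}
Assume $\Lambda(t)\le M$. Condition on $h(t)$ and let $S=R(t,h(t))$. With probability at least $1-\gamma/2$, all sellers in $S\cap Q$ win.
\end{lemma}
\begin{proof}
We may assume $S\neq\emptyset$. Let $\mathcal N=\{(z,t_{-i}):i\in S,\ z\in Z\}$, which contains $t$. As $S$ is affordable, $|S|\le L2^{L-1}$, and so $|\mathcal N|\le4^L$.

Each $\widehat G_i(s)$ is an average of $N$ independent terms in $[0,n]$. By Hoeffding's inequality, we have $|\widehat G_i(s)-G_i(s)|\le1$ for all $i\in E$ and $s\in\mathcal N$, except with probability at most $2n4^L\exp(-8nL)\le4^{-L}$. Fix sample seeds for which this holds. Since $G_i(t)\le\Lambda(t)\le M$, every seller is admitted at $t$. Hence $\pi_i(t)\ge t_i$ for all $i\in S\cap Q$.

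Now fix $s\in\mathcal N$ and condition also on $h(s)$. Let $X$ be the set of sellers admitted at $s$. By Lemma~\ref{lem:admit} with $M'=M+2$, we have $\Ex_\omega\sum_{i\in X}\ell_i(s,\omega)\le16M$. Let $U_i$ be the largest $z\in Z$ with $z\ge s_i$ and $i\in R((z,s_{-i}),h(z,s_{-i}))$, or $0$ if there is none. Then
\[
P(s)=\sum_{i\in X}\one[i\in Q]\,U_i .
\]
The profiles $(z,s_{-i})$ with $z>s_i$ are distinct for distinct pairs $(i,z)$. So the terms of this sum are independent, and they lie in $[0,1/L]$.

To bound $\sum_{i\in X}\Ex\,U_i$, replace each maximum by a sum over $z$. The pairs with $z=s_i$ contribute at most $s(R(s,h(s)))\le1$. At most one other pair has $(z,s_{-i})=t$, and it contributes at most $1$. All remaining pairs have unconditioned seeds and contribute at most $16M$ in total. Thus $\Ex\,P(s)\le18M\gamma=18/2^{10}$, and the Chernoff bound gives
\[
\Pr[P(s)>1]\le(18\mathrm e/2^{10})^L\le16^{-L}.
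\]
This holds for every value of $h(s)$. By a union bound over $\mathcal N$, all sellers of $S$ are safe except with probability $4^{-L}$. The total failure probability is at most $2\cdot4^{-L}\le2^{-15}/M\le\gamma/2$, where we used $L\ge16$ and $M\le2^L$.
\qed
\end{proof}

By monotonicity,~\eqref{eq:sample} and Lemma~\ref{lem:win}, the expected value given $h(t)$ is at least $\gamma v(S)-(\gamma/2)v(S)$. Averaging over $h(t)$ proves the value bound of Theorem~\ref{thm:offers}.

\subsection{Truthfulness and Individual Rationality}
Fix all coins. Neither $\widehat G_i(t)$, nor $\pi_i(t)$, nor the safety of $i$ depends on $t_i$. If $i$ is not safe or $\pi_i(t)=0$, then $i$ loses with every bid, because $t_i>0$. Otherwise it wins exactly when $d_i\le\pi_i(t)$, and then it receives $\pi_i(t)$. This is a take-it-or-leave-it offer that does not depend on the seller's own bid.

\subsection{Budget Feasibility}
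If some seller $i$ wins, then $i$ is safe and $t_i\in Z$. Hence $P(t)\le1$, and the total payment is at most $P(t)$.

\subsection{Remarks}
One execution evaluates $\pi$ and $P$ on at most $nL+1$ profiles. It reads $h$ on a set of at most $(nL+1)^2$ profiles that is determined by $t$. It therefore suffices to draw $h$ from an $(nL+1)^2$-wise independent family, such as random polynomials over a finite field of characteristic two. The mechanism then uses polynomially many random bits and evaluations of $R$. This completes the proof of Theorem~\ref{thm:offers}.

\section{Mechanisms for XOS Functions}\label{sec:xos}
We now prove the main result.

\begin{theorem}\label{thm:xos}
For monotone XOS valuations there is a valid polynomial-time black-box mechanism with ratio $O(\alpha\sqrt{\log n})$.
\end{theorem}

The load is large when the algorithm is eager to select sellers that overbid. We exploit this by letting some sellers overbid on purpose: each of them is \emph{masked} by a random price above its bid. If the algorithm spends much on masked sellers, then we buy them at these prices. If it spends little, then its load is small and Theorem~\ref{thm:offers} applies. In the first case we need the money spent to translate into value, and for this we prune the answer of $\APX$.

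\subsection{Key Lemmas}
Given prices $p$, start from $S=\APX(p)$ and fix $\lambda=v(\APX(p))/2$. While some $i\in S$ has $v(S)-v(S\setminus\{i\})<\lambda p_i$, remove the first such $i$. Call the final set $\PR(p)$. The next lemma is an approximate analogue of a property of demand sets~\cite[Claim~3.1]{bcgl}.

\begin{lemma}\label{lem:prune}
We have $v(\PR(p))\ge\OPT(p)/(2\alpha)$. Every $U\subseteq\PR(p)$ satisfies $v(U)\ge p(U)\cdot\OPT(p)/(2\alpha)$.
\end{lemma}
\begin{proof}
Note that $\lambda\ge\OPT(p)/(2\alpha)$. The removals lose at most $\lambda\,p(\APX(p))\le\lambda$ of the initial value $2\lambda$. Let $a$ support the final set $S$. For $i\in S$ we have $a_i\ge v(S)-v(S\setminus\{i\})\ge\lambda p_i$. Hence $v(U)\ge a(U)\ge\lambda p(U)$.
\qed
\end{proof}

Fix a scale $L$. The seed makes each seller \emph{deleted}, \emph{open} or \emph{masked}, with probabilities $1/2$, $1/4$ and $1/4$. It also gives each seller a uniformly random $u_i\in Z$. All these choices are independent. For a profile $t$ put
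\[
p_i=\begin{cases}t_i&\text{if $i$ is open,}\\ u_i&\text{if $i$ is masked and $t_i\le u_i$,}\\ \infty&\text{otherwise.}\end{cases}
\]
Let $R(t,\omega)$ be the set of open sellers in $\PR(p)$, and let $F(t,\omega)$ be the set of masked sellers in $\PR(p)$. Then $R$ is a selection rule. Let $\beta(t)=\Ex_\omega\,p(F(t,\omega))$.

\begin{lemma}\label{lem:identity}
The load of $R$ satisfies $\Lambda(t)=L\,\beta(t)$ for every profile $t$.
\end{lemma}
\begin{proof}
For $z\in Z$ let $y_i(z)=\Pr[i\in\PR(z,p_{-i})]$. The vector $p_{-i}$ depends only on $t_{-i}$ and on the coins of the other sellers. Therefore, for $z\ge t_i$,
\[
\Pr\big[i\in R((z,t_{-i}),\omega)\big]=\frac{y_i(z)}4,
\qquad
\Pr\big[i\in F(t,\omega),\ u_i=z\big]=\frac{y_i(z)}{4L}.
\]
For $z<t_i$ the second probability is zero. Multiply by $z$ and sum over all $i$ and all $z\ge t_i$.
\qed
\end{proof}

\subsection{Mechanism}

\begin{algorithm}[h]
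Choose a scale $L=L_r$ with probability proportional to $\lceil\sqrt{L_r}\,\rceil$, and let $t$ be the profile of the bids at that scale\;
Let $M$ be the least power of two with $M\ge2\sqrt L$\;
With probability $1/3$ each, run \textsc{Single}, $\textsc{Offers}(R,M)$, or \textsc{Masked}. Here \textsc{Masked} draws a seed $\omega$, buys $F(t,\omega)$, and pays $u_i$ to each winner $i$\;
\caption{A black-box mechanism for XOS valuations}\label{mech:xos}
\end{algorithm}

\begin{proof}[of Theorem~\ref{thm:xos}]
In \textsc{Masked} only masked sellers can win. The bid of such a seller matters only through whether $d_i\le u_i$, and it loses if $d_i>u_i$. The payments sum to at most $p(\PR(p))\le1$. So \textsc{Masked} is valid, and hence so is Mechanism~\ref{mech:xos}.

Fix a scale $L$, let $t$ be the profile of $c$, and put $V=\OPT(t)$. We claim that one of the three mechanisms has expected value $\Omega(V/(\alpha\sqrt L))$. If $Y\ge V/(12\sqrt L)$, then \textsc{Single} does. So assume $Y<V/(12\sqrt L)$.

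Let $O$ attain $\OPT(t)$, let $a$ support $O$, and let $A$ be the sum of $a_i$ over the open sellers of $O$. Then $\OPT(p)\ge A$ and $\Ex A=V/4$. As $a_i\le Y$ on $O$, the variance of $A$ is at most $3YV/16$. Chebyshev's inequality gives $\Pr[A<V/8]\le12Y/V\le1/\sqrt L$. By Lemma~\ref{lem:prune} and $p(F)\le1$,
\[
\Ex\,v(F)\ \ge\ \frac V{16\alpha}\,\Ex\big[p(F)\,\one[A\ge V/8]\big]\ \ge\ \frac V{16\alpha}\Big(\beta(t)-\frac1{\sqrt L}\Big).
\]
If $\beta(t)\ge2/\sqrt L$, then \textsc{Masked} proves the claim. Otherwise Lemma~\ref{lem:identity} gives $\Lambda(t)\le2\sqrt L\le M$. By subadditivity and Lemma~\ref{lem:prune},
\[
\Ex\,v(F)+\Ex\,v(R)\ \ge\ \Ex\,v(\PR(p))\ \ge\ \frac{\Ex A}{2\alpha}=\frac V{8\alpha}.
\]
So either \textsc{Masked} has expected value at least $V/(16\alpha)$, or, by Theorem~\ref{thm:offers}, \textsc{Offers} has expected value at least $V/(2^{15}\alpha M)$. Since $M\le4\sqrt L$, the claim follows.

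Scale $L_r$ is chosen with probability $\Omega(\sqrt{L_r/\log n})$. By the claim, the expected value of the mechanism is $\Omega\big(\sum_r\OPT(t^r)/(\alpha\sqrt{\log n})\big)$. It is also at least $Y/3$. Lemma~\ref{lem:scales} completes the proof.
\qed
\end{proof}

\section{Mechanisms for Independent Costs}\label{sec:bayes}
In this section the costs are independent, and the mechanism knows $F_i(z)=\Pr[c_i\le z]$ at the grid points. The distributions are used only for the approximation guarantee. Validity holds for all bids.

\begin{theorem}\label{thm:bayes}
For monotone subadditive valuations and independent costs with known distributions, there is a valid polynomial-time black-box mechanism whose expected value is at least $\Ex\,\OPT(c)/O(\alpha\log^*n)$. If all costs are at most $1/(2\log n)$ almost surely, then there is one whose expected value is at least $\Ex\,\OPT(c)/O(\alpha)$.
\end{theorem}

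The idea is to pool reports so that each price shown to $\APX$ is at least as likely as all lower prices together. Sellers that could overbid to a price are then outnumbered by sellers that have this price.

Fix a scale $L$. We choose a set of \emph{anchors} in $Z$ for each seller $i$. The first anchor is the least $z$ with $F_i(z)>0$. After an anchor $a$, the next one is the least $z$ with $F_i(z)\ge2F_i(a)$. We stop when the required point does not exist. Let $\phi_i(z)$ be the least anchor that is at least $z$, or $\infty$ if there is none. If $t$ is the profile of $c$, then by construction
\begin{equation}\label{eq:anchors}
\Pr[\phi_i(t_i)=a]\ge\frac{F_i(a)}2\ \text{ for each anchor }a,
\qquad
\Pr[\phi_i(t_i)\le z]\ge\frac{F_i(z)}2\ \text{ for each }z\in Z .
\end{equation}
The seed consists of the set $D$ alone. Put $p_i=\infty$ for $i\in D$ and $p_i=\phi_i(t_i)$ otherwise, and let $R(t,\omega)=\APX(p)$. Since $p\ge t$, this is a selection rule.

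\subsection{Bounding the Load}
\begin{lemma}\label{lem:bayesload}
We have $\Ex\,\Lambda(t)\le4$ and $\Ex\,\OPT(p)\ge\Ex\,\OPT(t)/4$.
\end{lemma}
\begin{proof}
For an anchor $a$ of seller $i$, let $y_i(a)=\Pr[i\in\APX(a,p_{-i})]$, over the costs and coins of the other sellers. The grid points $z$ with $\phi_i(z)=a$ sum to at most $2a$. By~\eqref{eq:anchors}, $\Pr[p_i=a]\ge F_i(a)/4$. Independence therefore gives
\[
\Ex\,\ell_i=\frac12\sum_a y_i(a)\sum_{z:\,\phi_i(z)=a}zF_i(z)\le\sum_a aF_i(a)y_i(a)\le4\sum_a a\Pr[p_i=a]\,y_i(a).
\]
Summed over $i$, the right side is $4\,\Ex\,p(\APX(p))\le4$.

For the second claim, obtain $\tilde t$ from $t$ by keeping each entry independently with probability $1/4$ and setting the others to $\infty$. By~\eqref{eq:anchors}, $\Pr[p_i\le z]\ge F_i(z)/4=\Pr[\tilde t_i\le z]$ for all $z\in Z$. Both vectors have independent entries, so they can be coupled with $p\le\tilde t$. Now~\eqref{eq:sample} gives $\Ex\,\OPT(p)\ge\Ex\,\OPT(\tilde t)\ge\Ex\,\OPT(t)/4$.
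\qed
\end{proof}

\subsection{Approximation}
We must check that the rare profiles of high load do not carry most of the optimum. The argument is that of Hoffmann-J{\o}rgensen's inequality~\cite{hj}.

\begin{lemma}\label{lem:tail}
Let $\mu=\Ex\,\OPT(t)$. Every event $\mathcal B$ of probability at most $2^{-10}$ satisfies $\Ex[\OPT(t)\one_{\mathcal B}]\le\Ex Y+\mu/8$.
\end{lemma}
\begin{proof}
We may assume $\mu>0$. Let $f(J)$ be the optimum under $t$ when only sellers in $J$ may be used. Suppose $\OPT(t)>2x+Y$, where $x>0$, and let $\kappa$ be the first index with $f(\{1,\dots,\kappa\})>x$. By subadditivity $f(\{1,\dots,\kappa\})\le x+Y$, and hence $f(\{\kappa+1,\dots,n\})>x$. The event $\kappa=j$ depends only on the first $j$ costs, and $f(\{j+1,\dots,n\})\le\OPT(t)$ depends only on the others. Thus
\[
\Pr[\OPT(t)>2x+Y]\le\Pr[\OPT(t)>x]^2\le(\mu/x)^2 .
\]
It follows that $\Ex(\OPT(t)-Y-64\mu)^+\le\int_{64\mu}^\infty(2\mu/s)^2\,ds=\mu/16$. Therefore $\Ex[\OPT(t)\one_{\mathcal B}]\le\Ex Y+64\mu\cdot2^{-10}+\mu/16$.
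\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:bayes}]
At a fixed scale, run \textsc{Single} or $\textsc{Offers}(R,2^{12})$ with probability $1/2$ each. By Lemma~\ref{lem:bayesload}, the event $\mathcal B=\{\Lambda(t)>2^{12}\}$ has probability at most $2^{-10}$. Since $\OPT(p)\le\OPT(t)$, Lemmas~\ref{lem:bayesload} and~\ref{lem:tail} give
\[
\alpha\,\Ex\big[v(R)(1-\one_{\mathcal B})\big]\ \ge\ \Ex\,\OPT(p)-\Ex[\OPT(t)\one_{\mathcal B}]\ \ge\ \mu/8-\Ex Y .
\]
By Theorem~\ref{thm:offers}, the mixture has expected value $\Omega(\mu/\alpha)$. In general we choose one of the $O(\log^*n)$ scales uniformly. If all costs are at most $1/(2\log n)$, we use only $L_0$. Lemma~\ref{lem:scales} gives the two bounds.
\qed
\end{proof}

\section{Non-bossy Mechanisms}\label{sec:lower}
In Mechanism~\ref{mech:offers} a winner's bid affects who else wins. We show that this cannot be avoided.

\begin{theorem}\label{thm:lower}
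For infinitely many $n$ there is a distribution $\mathcal D$ on $[0,1/(2\log n)]$ with the following property. For every valid non-bossy black-box mechanism that makes at most $\exp(n^{1/5})$ queries, there are a monotone XOS valuation and a $3$-approximation algorithm for it such that, with costs drawn independently from $\mathcal D$,
\[
\Ex\,v(W(c))\le O\Big(\frac{\log\log n}{\log n}\Big)\cdot\Ex\,\OPT(c).
\]
\end{theorem}

A good solution will have $k$ layers of equal value, one for each of $k$ price levels. In a non-bossy mechanism a winner keeps its layer when its cost drops to the lowest level. So the cheapest sellers must be represented in all layers. The black box, however, considers each seller for only one layer in each answer. Moreover, each layer of a solution determines, at random, which sellers can form the next one. This prevents the mechanism from repairing an answer layer by layer. As usual in value query lower bounds~\cite{msv}, a symmetric function hides everything that the black box has not shown.

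\subsection{Construction}
Let $k$ be a sufficiently large integer. Put
\[
K=k^3,\qquad n=K^{5k},\qquad m_j=K^{2k+j}\ \ (0\le j\le k),\qquad n_j=K^{5k+1-j}\ \ (1\le j\le k),
\]
and $n_{k+1}=0$, $y_j=m_j/n_j$, $\delta=1/(5k)$. Then $k=\Theta(\log n/\log\log n)$, and for $1\le j\le k$ we have $y_j<1$ and $y_jn_k\ge K^{k+2}$. We use the following Chernoff bounds for a sum $\Sigma$ of independent Bernoulli variables. They follow from the exponential moment with parameter $\pm1/10$:
\begin{equation}\label{eq:chernoff}
\Pr[\Sigma>1.1\,\Ex\Sigma+a]\le\exp(-a/10),\qquad\Pr[\Sigma<0.9\,\Ex\Sigma-a]\le\exp(-a/10).
\end{equation}

\paragraph{Costs.}
Each seller independently gets a \emph{level} $\lev(i)\in\{1,\dots,k\}$ with $\Pr[\lev(i)\ge j]=n_j/n$. Its cost is $1/(k\,m_{\lev(i)})\le1/(2\log n)$. Let $C$ be the set of sellers of level $k$, so that $\Ex|C|=n_k$. The valuation and the black box are drawn independently of the costs.

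\paragraph{The valuation.}
A \emph{label of layer $j$}, for $1\le j\le k$, is a tuple $\nu=(\rho,S_1,\dots,S_{j-1})$. Here $\rho\in\{1,\dots,2^{m_0}\}$ is the \emph{root}, and each $S_l$ is a set of at most $m_l$ sellers. Every such label gets an independent random \emph{block} $B(\nu)$, which contains each seller independently with probability $y_j$. A \emph{chain} is a tuple $(\rho,S_1,\dots,S_k)$ with pairwise disjoint sets such that $|S_j|\le m_j$ and $S_j\subseteq B(\nu_j)$, where $\nu_j=(\rho,S_1,\dots,S_{j-1})$.

Let $g_j(0)=0$ and $g_j(s)=\min\{1,\,1/k+2s/n_j\}$ for $s\ge1$. For a set $\mathcal H$ of labels define
\[
v_{\mathcal H}(X)=\max_{\text{chains}}\ \sum_{j=1}^k\max\Big\{g_j(|X|),\ \one[\nu_j\in\mathcal H]\,\frac{|X\cap S_j|}{m_j}\Big\}.
\]
The valuation $v$ is obtained when $\mathcal H$ contains all labels. Each $g_j$ is nondecreasing and concave, so $X\mapsto g_j(|X|)$ is monotone submodular. Hence $v$ is monotone and XOS.

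\paragraph{The black box.}
For an ordering $\sigma$ of $E$, let $\sigma[s]$ be the set of its first $s$ sellers. The sets $I_j(\sigma)=\sigma[n_j]\setminus\sigma[n_{j+1}]$ partition $E$. A label $\nu$ of layer $j$ is \emph{heavy} for $\sigma$ if
\[
|B(\nu)\cap\sigma[s]|>1.1\,y_js+\delta m_j\quad\text{for some }s\in\{1,\dots,n\} .
\]
Every ordering gets an independent uniform root $\rho(\sigma)$. The \emph{canonical chain} of $\sigma$ starts with this root. Its set $S_j^*$ consists of the first $m_j$ sellers of $B(\nu^*_j)\cap I_j(\sigma)$, or of all of them if there are fewer, where $\nu_j^*=(\rho(\sigma),S_1^*,\dots,S_{j-1}^*)$. Let $\mathcal H(\sigma)$ consist of $\nu_1^*,\dots,\nu_k^*$ and of all labels that are heavy for $\sigma$.

On input $p$, the black box sorts the sellers by nondecreasing price, breaking ties by index. Let $\sigma$ be this ordering. It finds the lexicographically first affordable set $X^*$ that maximizes $v_{\mathcal H(\sigma)}$. If $v(X^*)\ge\OPT(p)/3$, it returns $X^*$. Otherwise it returns the first optimal set. This is always a $3$-approximation algorithm.

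\subsection{Key Lemmas}
Call $\sigma$ \emph{regular} if, for all layers $j$ and all $s\le n_j$,
\begin{equation}\label{eq:regular}
|B(\nu_j^*)\cap I_j(\sigma)\cap\sigma[s]|\ge0.9\,y_js-2\delta m_j .
\end{equation}

\begin{lemma}\label{lem:regular}
If the ordering $\sigma$ of $p$ is regular, then the black box returns $X^*$.
\end{lemma}
\begin{proof}
Write $\mathcal H=\mathcal H(\sigma)$ and $\Phi=v_{\mathcal H}(X^*)\le v(X^*)$. Let $X$ be an optimal affordable set. We may assume $X\ne\emptyset$, so that $\Phi\ge\sum_jg_j(|X|)\ge1$. Take a chain that attains $v(X)$. Let $J=\{j:\nu_j\notin\mathcal H\}$ and $X_j=X\cap S_j$. Then
\[
v(X)\le\Phi+\sum_{j\in J}|X_j|/m_j .
\]
For $j\in J$ and all $s$ we claim that
\[
|S_j^*\cap\sigma[s]|\ge\tfrac45|X_j\cap\sigma[s]|-3\delta m_j .
\]
The right side is less than $m_j$, so the truncation in the definition of $S_j^*$ does not matter. For $s\le n_j$ the claim follows from~\eqref{eq:regular}, because $\nu_j$ is not heavy. For $s>n_j$ it follows from~\eqref{eq:regular} at $n_j$, because $|X_j|\le m_j$.

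Join each seller of $X_j$ to the sellers of $S_j^*$ that come no later in $\sigma$. By the claim and the defect form of Hall's theorem, this bipartite graph has a matching of size at least $\frac45|X_j|-3\delta m_j$. Let $X'$ be the set of matched sellers on the side of $S_j^*$, over all $j\in J$. The sets $X_j$ are disjoint, so $p(X')\le p(X)\le1$. Therefore
\[
\Phi\ge v_{\mathcal H}(X')\ge\tfrac45\sum_{j\in J}|X_j|/m_j-\tfrac35 .
\]
We conclude that $v(X)\le\Phi+\frac54(\Phi+\frac35)\le3\Phi$.
\qed
\end{proof}

For any set $W$, take the lexicographically first chain $(\rho,S_1,\dots,S_k)$ that attains $v(W)$. Let $j^*$ be the last layer with $|W\cap S_j|/m_j>g_j(|W|)$, or $j^*=0$ if there is none. Put $W_j=W\cap S_j$ for $j<j^*$ and $W_j=\emptyset$ for $j\ge j^*$. These sets are disjoint, they are determined by $W$ and the blocks, and
\begin{equation}\label{eq:split}
v(W)\le1+\sum_jg_j(|W|)+\sum_j|W_j|/m_j .
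\end{equation}

\begin{lemma}\label{lem:hidden}
Let a deterministic algorithm receive the costs, make at most $q=\lfloor\exp(K^k)\rfloor$ queries, and output a set $W$. With probability at least $1-n^{-3}$,
\[
\sum_j|W_j\cap C|/y_j\le1.1\,|C|+n_k .
\]
\end{lemma}
\begin{proof}
Fix the costs, and regard the output as one more value query. With a value query $X$ we associate the first ordering that begins with the sellers of $X$.

We define an \emph{ideal run}, which maintains a set $\mathcal K$ of revealed labels, initially empty. A value query $X$ is answered by $v_{\mathcal K}(X)$. On a black-box query with ordering $\sigma$, we reveal $\rho(\sigma)$ and then, one after another, the blocks of the canonical chain, and we add its labels to $\mathcal K$. We answer with the first affordable maximizer of $v_{\mathcal H(\sigma)\cap\mathcal K}$.

These answers depend only on revealed data. Indeed, $\mathcal K$ is closed under taking prefixes. So to compute $v_{\mathcal H}$ for $\mathcal H\subseteq\mathcal K$, we may cut each chain after its last label in $\mathcal K$ and continue it with empty sets. Consequently, given the past of the ideal run, all unrevealed blocks and roots keep their original independent distributions.

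We say that a query with ordering $\sigma$ \emph{fails} in the following cases.
\begin{enumerate}
\item Some label that was unrevealed before the query is heavy for $\sigma$.
\item A newly revealed root equals an earlier root.
\item A newly revealed block $B(\nu_j^*)$ violates~\eqref{eq:regular} or violates
\begin{equation}\label{eq:cheap}
|B(\nu_j^*)\cap I_j(\sigma)\cap C|\le1.1\,y_j|I_j(\sigma)\cap C|+y_jn_k/k .
\end{equation}
\end{enumerate}
There are at most $(n+1)^{2m_{j-1}}=\exp(O(m_j\log k/k^2))$ labels of layer $j$. By~\eqref{eq:chernoff}, an unrevealed one is heavy with probability at most $n\exp(-m_j/(50k))$. This bounds the first case. The second case has probability at most $q2^{-m_0}$. In the third case, the left side of~\eqref{eq:regular} has mean at least $y_js-m_j/K\ge y_js-\delta m_j$. So by~\eqref{eq:chernoff}, a new block of layer $j$ causes a failure with probability at most $n\exp(-m_j/(50k))+\exp(-K^{k+2}/(10k))$. For large $k$, each of the three cases has probability at most $\exp(-K^{k+1})$. Hence no query fails, except with probability $3(q+1)\exp(-K^{k+1})\le n^{-3}$.

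Suppose that no query fails. We check by induction that the real run equals the ideal run. At a black-box query, $\mathcal H(\sigma)\subseteq\mathcal K$ and $\sigma$ is regular, so the answers agree by Lemma~\ref{lem:regular}. At a value query $X\neq\emptyset$, a label $\nu_j\notin\mathcal K$ is not heavy for the ordering of $X$. So every chain through $\nu_j$ has
\[
|X\cap S_j|/m_j\le\min\{1,\ 1.1|X|/n_j+\delta\}\le g_j(|X|),
\]
and thus $v(X)=v_{\mathcal K}(X)$.

If $j^*=0$, there is nothing to prove. Otherwise the last display, applied to $X=W$, shows that $\nu_{j^*}\in\mathcal K$. So $S_1,\dots,S_{j^*-1}$ are the first sets of the revealed canonical chain of some ordering $\sigma$. Divide~\eqref{eq:cheap} by $y_j$ and sum over $j$. As the sets $I_j(\sigma)$ are disjoint, this gives the lemma.
\qed
\end{proof}

\subsection{The Lower Bound}
\begin{proof}[of Theorem~\ref{thm:lower}]
Fix the coins of the mechanism and let $W=W(c)$. Expectations are over the costs, the blocks and the roots. We show that $\Ex\,v(W)\le7$.

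Individual rationality and budget feasibility give $c(W)\le1$. Hence $|W|\le km_k$ and $\sum_jg_j(|W|)\le1+2k^2m_k/n_k\le2$. A seller $i\in W_j$ with $\lev(i)<j$ has $1/m_j\le kc_i/K$. So all such sellers together contribute at most $k/K\le1$ to the last sum in~\eqref{eq:split}.

For the other sellers we use non-bossiness. Fix the blocks, the roots and $c_{-i}$, and suppose that $i\in W_j$ for some level of $i$. If the level of $i$ is changed to $k$, then $i$ still wins, so $W$ is unchanged and $i\in W_j$ again. Therefore
\[
\Pr[i\in W_j,\ \lev(i)\ge j]\le\frac{n_j}{n_k}\,\Pr[i\in W_j\cap C].
\]
Divide by $m_j$ and sum over $i$ and $j$. The expected contribution of these sellers to~\eqref{eq:split} is then at most
\[
\frac1{n_k}\,\Ex\sum_j\frac{|W_j\cap C|}{y_j}\ \le\ \frac{1.1\,\Ex|C|+n_k+n^{-3}\cdot n^2}{n_k}\ \le\ 3 .
\]
Here we used Lemma~\ref{lem:hidden}, which applies because $n^{1/5}=K^k$, and the fact that the sum is always at most $n^2$. Altogether $\Ex\,v(W)\le1+2+1+3=7$.

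Next we bound the optimum. With probability $1-o(1)$, each level $j$ has at least $n_j/2$ sellers. Fix such costs and any root, and build a chain layer by layer. By~\eqref{eq:chernoff}, with probability $1-o(1)$ every block $B(\nu_j)$ that we meet contains at least $m_j/4$ sellers of level $j$. Let $S_j$ consist of $\lceil m_j/4\rceil$ of them. Each layer costs at most $1/k$, and the union has value at least $k/4$. Thus $\Ex\,\OPT(c)\ge k/5$.

Averaging over the coins of the mechanism gives $\Ex[v(W)-(35/k)\OPT(c)]\le0$. So some fixed choice of blocks and roots satisfies this inequality as well.
\qed
\end{proof}

\subsection{Remarks}
Theorem~\ref{thm:lower} is tight, by a posted-price argument in the style of~\cite{dps,bcgl}. Let $k$ now be the least integer with $k^k\ge n$. Offer each seller an independent uniform price from $\{k^{-1},\dots,k^{-k}\}$, and run $\APX$ at these prices on the sellers that accept. This is valid and non-bossy.

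In an optimal set, the sellers of cost above $1/k$ have total value at most $kY$. Let $O$ be the rest, and let $a$ support $O$. Round the costs in $O$ up to the nearest possible offer. The rounded costs sum to at most $k+1$. Let $O'$ be the set of sellers of $O$ that are offered exactly their rounded cost. Each $i\in O$ lies in $O'$ with probability $1/k$. Independently, by Markov's inequality, the other sellers of $O'$ have total price at most $4$ with probability at least $1/2$. In that case $O'$ splits into $O(1)$ affordable sets. So the expected value is $\Omega(a(O)/(\alpha k))$. Mixing with \textsc{Single} gives ratio $O(\alpha k)=O(\alpha\log n/\log\log n)$ for XOS valuations.

\section{Applications}
\noindent{\bf Feasibility constraints.}
Let $f$ be monotone submodular or XOS, and let $\mathcal I$ be any downward-closed family. Then $v(S)=\max\{f(I):I\subseteq S,\ I\in\mathcal I\}$ is XOS. Evaluating $v$ may be NP-hard, but our mechanisms evaluate it only on singletons and on subsets of sets returned by $\APX$. If $\APX$ returns members of $\mathcal I$, then $v=f$ on these subsets. So any $\alpha$-approximation algorithm for maximizing $f$ subject to $\mathcal I$ and a budget gives a mechanism with ratio $O(\alpha\sqrt{\log n})$. Unlike in~\cite{lmsz}, the constraint applies to the sellers that the buyer \emph{uses}. The set of paid sellers need not belong to $\mathcal I$, although the value that we guarantee comes from an explicit subset that does.

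\medskip\noindent{\bf Randomized algorithms.}
Suppose that $\APX$ always returns an affordable set and has ratio $\alpha$ only in expectation. One run is $2\alpha$-approximate with probability at least $1/(2\alpha)$. At scale $L$ our mechanisms can ask only $(L+1)^n$ different queries. Draw in advance the coins for $O(\alpha n\log L)$ runs, and always use the best of their answers. With probability at least $1/2$, the resulting function is $2\alpha$-approximate on all possible queries. Validity never depends on the quality of the answers. Hence Theorems~\ref{thm:xos} and~\ref{thm:bayes} also hold for randomized algorithms with a known, polynomially bounded ratio $\alpha$.

\end{document}
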